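# The Price of Batching in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batched Bayesian optimization rests on the premise that parallel evaluations can replace sequential ones. Existing theory supports this premise by comparing regret bounds. We compare the optimal batched and sequential policies themselves, under the same Gaussian prior on at most $2^d$ points. First, we construct a prior under which $O(dT)$ sequential evaluations attain lower Bayesian simple regret than any $T$ batches of size $B$. This holds even for $T$ superpolynomial in $d$ and $B=\exp(d^{1/2-o(1)})$. We then prove a converse for every Gaussian prior: $O(d^2\log n)$ batches of size $\exp(O(\sqrt{d\log n}))$ match any $n$ sequential evaluations up to an additive $1/n$. Below this threshold, the worst-case excess regret is $\sqrt{d/\log B}$, up to powers of $\log n$.

## 1 INTRODUCTION

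Bayesian optimization (BO) searches for the maximum of an expensive function, using a prior to decide where to evaluate next. When evaluations can run side by side, they are grouped into batches, and the cost that matters is the number of rounds.

The central question for batched BO is how much time this saves. Nava, Mutný and Krause (2022) diversify Thompson sampling with determinantal point processes (DPP-TS). Their simple regret bound for $T$ batches of size $B$ has the same order as the standard bound for $TB$ sequential evaluations, which suggests a speed-up of $B$. However, two upper bounds can agree while the underlying regrets differ. Such results leave open whether a well-chosen batch can always replace adaptivity.

There is a reason to hope that it can. Gaussian posterior variances do not depend on the observed values, and a point in a domain of size $2^d$ is described by only $d$ bits. One might therefore expect that a fixed polynomial number of rounds, with modestly more evaluations, always suffices. We show that this is false, and we determine the batch size that does suffice.

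### 1.1 Our Contribution

We characterize the worst-case regret that is lost by batching under a Gaussian prior.

- **Batching can fail to give a speed-up.** For a suitable prior, no batch policy is more than $336d$ times faster than the best sequential policy, even with batches of size $\exp(d^{1/2-o(1)})$ (Theorem 4).
- **Every sequential policy can be parallelized with slightly larger batches.** This holds for all means and kernels, with no multiplicative loss in regret (Theorem 6).
- **The loss below the threshold is determined.** It is $\sqrt{d/\log B}$ up to logarithmic factors in the sequential budget (Theorems 4 and 5).

The upper bounds count evaluations and rounds. We make no claim about computation time.

## 2 BACKGROUND

**Bayesian Optimization.** The domain $\mathcal X$ has at most $2^d$ points, where $d\ge2$. The hypercube $\{0,1\}^d$ is an example. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $0<\sigma\le1$. The letters $c,C$ denote positive absolute constants, which do not depend on $\sigma$. Logarithms are natural.

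**Gaussian Processes.** A *belief* is a Gaussian law $\Pi=\mathcal N(\mu,k)$ for $f$ with $s(x)^2:=k(x,x)\le1$ for all $x$. Priors and posteriors are both beliefs. After a multiset $S$ has been evaluated, the posterior covariance $k_S$ depends only on $S$.

**Batch Policies and Regret.** A $(T,B)$-policy runs for $T$ rounds. In each round it selects at most $B$ points, using earlier rounds and private randomness. Its *value* is $\mathbb E\max_{t,b}f(x_{t,b})$. Let $\mathrm{Val}^*_{T,B}$ be the supremum over such policies. The optimal Bayesian simple regret is
$$\mathrm{BSR}^*_{T,B}=\mathbb E\max_x f(x)-\mathrm{Val}^*_{T,B}.$$
A sequential policy with $n$ evaluations is an $(n,1)$-policy. We study the *adaptivity gap*
$$\mathrm{Gap}(d,n,T,B)=\sup_{\Pi}\big(\mathrm{BSR}^*_{T,B}-\mathrm{BSR}^*_{n,1}\big).$$
It is always at most $2\sqrt d$, and it is at most $0$ when $B\ge2^d$.

## 3 RELATED WORK

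**Regret Bounds for Batched BO.** Contal et al. (2013), Desautels et al. (2014), Kandasamy et al. (2018) and Nava et al. (2022) bound batched regret through the maximum information gain. Takeno and Iwazaki (2026) obtain an additive dependence on the batch size without an initialization phase. For functions of bounded RKHS norm, doubly logarithmically many batches attain near-minimax rates (Li and Scarlett, 2022; Ma et al., 2026). None of these works compares with the optimal sequential policy for a given prior. Wüthrich et al. (2021) study our regime, in which the domain is far larger than the budget, for sequential policies.

**Adaptivity Gaps.** Lower bounds on rounds are known for convex optimization (Nemirovski, 1994) and submodular maximization (Balkanski and Singer, 2018). Closest in its question is the work of Jiang et al. (2018), who separate optimal batched and sequential policies in active search. Their model has binary labels and is not Gaussian.

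**Proofs of Sequential Work.** These protocols, introduced by Mahmoody et al. (2013), give short certificates that a long chain of hash evaluations was performed. Our hard prior uses the graph and the counting argument of Cohen and Pietrzak (2018), with challenges generated as in Fiat and Shamir (1986). The new step is to encode the protocol in a Gaussian objective, where an invalid certificate still earns partial credit.

**Simulation Techniques.** Building a batch from simulated sequential runs goes back to Azimi et al. (2010). Asking all likely queries in advance is a standard random-oracle technique (Impagliazzo and Rudich, 1989; Barak and Mahmoody, 2009; Mahmoody et al., 2011). Lemma 10 applies the transport inequality of Talagrand (1996) online, in the spirit of Etesami et al. (2020). The telescoping in Lemma 11 follows the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012).

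## 4 THE FAST-FORWARD FRAMEWORK

Fix a deterministic sequential policy $A$ with $n\ge d$ evaluations. Only some parts of its run matter for any one point $x$. We execute those parts in batches and replace the others by simulation. Set
$$\ell=4d,\qquad \rho=1-\frac1\ell,\qquad \varepsilon=n^{-4},\qquad J=\big\lceil \ell^2\log(2\ell/\varepsilon^2)\big\rceil=O(d^2\log n).$$

**Definition 1 (Informing).** Under the belief $\mathcal N(\mu,k)$, a multiset $S$ *informs* $x$ if
$$k(x,x)-k_S(x,x)>\frac{s(x)^2}{\ell^2}+\frac{\varepsilon^2}{2\ell}.$$

If $S$ informs $x$, so does every larger multiset. Along successive posterior updates, a point is informed at most $J$ times, because its variance is then at most $e^{-J/\ell^2}\le\varepsilon^2/(2\ell)$.

### 4.1 Fast-forwarding

The following procedure replaces any number of steps of $A$ by one round.

> **Algorithm 1: Fast-forward by $t$ steps, under the belief $\mathcal N(\mu,k)$**
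> 1. Simulate the next $t$ steps of $A$ on a private draw from the belief. This gives a transcript $H$, a multiset $S$ and a posterior $\mathcal N(m',k_S)$.
> 2. Evaluate $f$ on $S$ in one round, obtaining the posterior $\mathcal N(m,k_S)$.
> 3. Draw $Z\sim\mathcal N(0,k_S)$ privately and define $g=m'+\rho(f-m)+\sqrt{1-\rho^2}\,Z$.
> 4. Continue as though $H$ had been observed, with $g$ in place of $f$.

Step 4 is possible because $g$ can be evaluated. If $y$ is a new evaluation of $f$ at $z$ and $\epsilon'\sim\mathcal N(0,\sigma^2)$ is private, then
$$m'(z)+\rho\,(y-m(z))+\sqrt{1-\rho^2}\,(Z(z)+\epsilon')$$
equals $g(z)$ plus fresh $\mathcal N(0,\sigma^2)$ noise. The term $Z$ gives $f(x)$ a constant chance of exceeding $g(x)$, which will compensate for the simulated steps.

### 4.2 Scripts

We interleave the run of $A$ with extra evaluations. The policy $A$ sees only its own observations, while the belief is conditioned on all of them. Fix an integer $1\le q\le\ell$ and let $L=e^{\ell/q}$.

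Call $x$ *heavy* if, with conditional probability at least $1/L$, the remaining evaluations of $A$ inform $x$ under the current belief. The union of $\lceil dL\rceil$ independent copies of this random multiset fails to inform a given heavy point with probability at most $e^{-d}<2^{-d}$. So some multiset of size at most $n\lceil dL\rceil$ informs every heavy point.

A *batch step* evaluates the first such multiset in a fixed order. An *advance by $t$* lets $A$ make its next $t$ evaluations, or fewer if it finishes.

**Definition 2 (Script).** A script is a tuple of nonnegative integers $(j_1,t_1,\dots,j_q,t_q,i)$ with $\sum_a j_a\le J$, all $t_a\le n$, and $1\le i\le n$. It begins with an advance by $0$. For $a=1,\dots,q$, it then makes $j_a$ batch steps and an advance by $t_a$. Its output is the $i$-th point evaluated by $A$, or a fixed point if there is none.

The policy $P_{\Pi,q}$ starts from the belief $\Pi$ and picks a script uniformly at random. It executes the script with every advance replaced by Algorithm 1, and then evaluates the output $\hat X$. This is a $(J+q+1,\ n\lceil dL\rceil)$-policy.

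### 4.3 Amplification

For a level $v$, let $p_\Pi(x)$ be the probability, under $f\sim\Pi$, that $x$ is the first point evaluated by $A$ with $f(x)\ge v$. Lemma 9 shows that $P_{\Pi,q}$ nearly reproduces this success with probability about $n^{-6q}p_\Pi(x)$ or more. Plain repetition need not amplify this, since all repetitions face the same $f$. We therefore first measure the part of $f$ that they would share.

> **Algorithm 2: Batched search for level $v$**
>
> Set $q=\lceil\sqrt{d/\log n}\,\rceil$, $\eta=n^{-8}$, $\pi=\eta n^{-6q}/4$ and $M=\lceil1/(\eta\pi)\rceil$.
> Repeat $J+1$ times, with $\Pi=\mathcal N(\mu,k)$ the belief at the start of the iteration:
> 1. Let $P^+$ be $P_{\Pi,q}$ followed by one round of $2\ell n^4$ evaluations of $\hat X$.
> 2. Let $U$ be the multiset that Lemma 11 gives for $P^+$ with accuracy $\eta\pi^2$. Let $\mathcal L$ be the set of points that $U$ does not inform.
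> 3. Evaluate $U$, obtaining the posterior mean $m$.
> 4. If $p_\Pi(\mathcal L)\ge\eta$, draw $m_1,\dots,m_M\sim\mathcal N(\mu,k-k_U)$ independently. Run $M$ copies of $P^+$ side by side on the functions $f_i=f-m+m_i$, and stop.

### 4.4 A prior that resists fast-forwarding

Take a complete ordered $D$-ary tree of depth $h$, with $W=D^h$ leaves. The *inputs* of an internal node are its children. The inputs of a leaf $u$ are the left siblings of the nodes on the path from the root to $u$, including those of $u$. In post-order, every node comes after its inputs.

Fix positive integers $\lambda,r$ and a real $\Delta>0$. A *label* is an element of $\{\pm1\}^\lambda$. The prior is built from independent standard Gaussian arrays of two kinds.

- A *cell* $a$ is named by an index $i\le r$, a node, and labels for the inputs of that node. It holds a vector $\theta_a\in\mathbb R^\lambda$.
- A *table* is named by a tuple $\mathbf b$ of $r$ labels. It holds numbers $\zeta_{\mathbf b}(i,u)$, for $i\le r$ and leaves $u$.

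An *opening* of a leaf assigns labels to the root and to all children of the internal nodes on the path to that leaf. A *certificate* $x$ consists of $r$ leaves $u_1,\dots,u_r$ with one opening each. For each node $z$ on the path to $u_i$, it determines a label $b_{i,z}$ and a cell $a_{i,z}$ with index $i$. Let $\mathbf b$ be its tuple of root labels.

**Definition 3 (Sequential-Work Prior).** On certificates, $f(x)=F(x)/\sqrt{2r}$, where
$$F(x)=\sum_{i=1}^r\Big[\zeta_{\mathbf b}(i,u_i)+\frac{12\Delta}{\lambda}\sum_{z\text{ on the path to }u_i}\langle b_{i,z},\theta_{a_{i,z}}\rangle\Big].$$
The domain also contains one *probe* for each scalar entry of each cell and table. At a probe, $f$ equals that entry.

A sequential policy labels the $r$ trees in post-order, reads the table named by the roots, and opens the best leaves. A policy with $T$ rounds can prepare only $T$ leaves per tree, and it must do so before it sees the table.

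## 5 BAYESIAN REGRET BOUNDS

### 5.1 Lower bound for all batch policies

**Theorem 4 (Inherently Sequential Priors).**

(a) Let $T\ge2$, $B\ge1$ and $\log(TBd)\le c\sqrt d/\log^2T$. There is a centered Gaussian prior on at most $2^d$ points such that, with $n=336\,dT$,
$$\mathrm{BSR}^*_{T,B}\ \ge\ \mathrm{BSR}^*_{n,1}+\frac{c}{\log^2T}\sqrt{\frac{d}{\log(TBd)}}.$$

(b) For every integer $\kappa\ge1$ and all sufficiently large $d$, there is such a prior with
$$\mathrm{Val}^*_{T,B}\le(1-c/\kappa)\,\mathrm{Val}^*_{n,1},\qquad T=d^\kappa,\quad B=\lfloor e^{d^{1/5}}\rfloor,\quad n=d^{2\kappa+2}.$$

Both parts hold even if the batch policy observes $f$ without noise. Part (a) allows $T$ as large as $\exp(c\,d^{1/6})$. Part (b) shows that any fixed polynomial number of rounds can forfeit a constant fraction of the attainable value. The proof is in Appendix C.

### 5.2 Upper bounds for all Gaussian priors

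**Theorem 5 (Small Batches).** If $n\ge d$, $T\ge Cd^2\log n$ and $B\ge2$, then every prior satisfies
$$\mathrm{BSR}^*_{T,B}\le \mathrm{BSR}^*_{n,1}+C\sqrt{\frac{d\log n}{\log B}}.$$

**Theorem 6 (Large Batches).** If $n\ge d$, $T\ge Cd^2\log n$ and $\log B\ge C\sqrt{d\log n}$, then every prior satisfies
$$\mathrm{BSR}^*_{T,B}\le \mathrm{BSR}^*_{n,1}+\frac1n.$$

Both proofs are in Appendix B. Since $\mathrm{BSR}^*_{n,1}$ is nonincreasing in $n$, substituting into the three theorems gives a phase transition.

**Corollary 7 (The Price of Batching).** Let $d\to\infty$ with $\log n=d^{o(1)}$ and $Cd^2\log n\le T\le n/(336d)$. Let $B=\lceil\exp(d^\alpha)\rceil$ for a fixed $\alpha>0$. Then
$$\mathrm{Gap}(d,n,T,B)=d^{(1-\alpha)/2+o(1)}\ \text{ if }\alpha<\tfrac12,\qquad \mathrm{Gap}(d,n,T,B)\le\frac1n\ \text{ if }\alpha>\tfrac12.$$

## 6 COMPARISONS

**Information-gain bounds.** Theorem 4 applies to DPP-TS and to every other way of diversifying a batch. It is consistent with the bounds of Nava et al. (2022), because our prior has so many independent probes that its information gain is linear in the budget.

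**Exhaustive search.** A batch of size $2^d$ trivially matches every sequential policy. Theorem 6 lowers this to $2^{o(d)}$ whenever $n=2^{o(d)}$. For polynomial $n$ it gives $\exp(O(\sqrt{d\log d}))$, and the exponent $1/2$ of $d$ is optimal.

**Rounds against batch size.** The exponent in Corollary 7 does not depend on $T$. In the worst case, rounds beyond $Cd^2\log n$ help little until their number comes within a factor $O(d)$ of the sequential budget.

## 7 CONCLUSIONS

A Gaussian prior does not guarantee that optimization can be parallelized at polynomial cost. It does guarantee parallelization with batches of size $\exp(O(\sqrt{d\log n}))$, and this exponent is tight up to powers of $\log n$. Two questions remain open. Our bounds do not match when $\log n$ is a fixed power of $d$. Our hard prior is also not stationary, and we do not know whether a stationary one exists.

## A GAUSSIAN FACTS

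**(G1) Innovations.** Under any policy, list the evaluations in order and standardize each observation given the earlier ones. The resulting *innovations* $\xi_1,\xi_2,\dots$ are independent standard normals. The posterior mean is $m(x)=\mu(x)+\sum_jc_j(x)\xi_j$. Here $c_j$ depends only on the first $j$ evaluated points, and $\sum_jc_j(x)^2=k(x,x)-k_S(x,x)$.

If this sum is at most a constant $Q$ at a bounded stopping time, the exponential martingale gives, at that time,
$$\Pr\big(m(x)-\mu(x)>\sqrt{2\ell Q}\big)\le e^{-\ell}.$$

**(G2) Fixed designs.** For a fixed $S$, the vectors $m\sim\mathcal N(\mu,k-k_S)$ and $f-m\sim\mathcal N(0,k_S)$ are independent.

**(G3) Concentration.** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2a^2)}$. Also, $\mathbb E\max_x|f(x)-\mu(x)|^2\le4d$.

**(G4) Triangular transport** (Talagrand, 1996; Bogachev et al., 2005). Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $\nu\ll\gamma$ be a probability measure. There is a Borel map $\Gamma$ pushing $\gamma$ to $\nu$, whose $i$-th coordinate depends only on the first $i$ coordinates, such that
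$$\int|\Gamma(\xi)-\xi|^2\,d\gamma\le2\,\mathrm{KL}(\nu\|\gamma).$$

## B PROOFS OF THE UPPER BOUNDS

We may assume $\log n\le c_1d$ for a small absolute constant $c_1$. Otherwise, for large $C$, the bound in Theorem 5 exceeds $2\sqrt d$ whenever $B<2^d$, and the hypothesis of Theorem 6 forces $B\ge2^d$.

Since $n\ge d\ge2$, this assumption also makes $d$ and $n$ as large as needed. In particular, $J+1\le n^3$. By fixing the random seed, it suffices to compete with a deterministic $A$. Let $Y$ be the largest value of $f$ among the points that $A$ evaluates.

### B.1 Compressing a sequential policy

Fix a point $x$ and a level $v$. Consider an advance that starts from the belief $\mathcal N(\mu,k)$ and ends with posterior mean $m'$. Call it *harmless* if
$$\frac{v-\mu(x)}{\ell}+\rho\,\big(m'(x)-\mu(x)\big)\le\frac{3s(x)}{\sqrt\ell}+\varepsilon.\tag{1}$$
An execution of a script without fast-forwarding is *good* if it outputs $x$, all its advances are harmless, and $f(x)\ge v$. Let $c_0=\Pr(\mathcal N(0,1)\ge5)$.

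**Lemma 8.** Suppose a script has a good execution with probability $\beta$. Then, with probability at least $c_0^{q+1}\beta$, its fast-forwarded version outputs $x$ and
$$f(x)\ge v-(q+1)\varepsilon+2s(x)/\sqrt\ell.$$
Here $s$ refers to the initial belief.

*Proof.* Consider one call of Algorithm 1. Given $H$, (G2) shows that $(f,g)$ is jointly Gaussian, with $g\sim\mathcal N(m',k_S)$ and $\mathrm{Cov}(f,g)=\rho k_S$. This has two consequences.

First, $(H,g)$ has the joint law of the transcript and the function in an actual advance. Second, given $(H,g)$, the variable $f(x)$ is normal with mean $\mu(x)+\rho(g(x)-m'(x))$ and variance
$$k(x,x)-\rho^2k_S(x,x)\ge(1-\rho^2)s(x)^2\ge s(x)^2/\ell.$$
Suppose (1) holds and $g(x)\ge u$ for some $u\le v$. Then the mean is at least
$$u-\frac{u-\mu(x)}{\ell}-\rho\big(m'(x)-\mu(x)\big)\ge u-\varepsilon-\frac{3s(x)}{\sqrt\ell}.$$
Therefore
$$\Pr\big(f(x)\ge u-\varepsilon+2s(x)/\sqrt\ell\ \big|\ H,g\big)\ge c_0.\tag{2}$$
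The rest of the execution uses only $H$, evaluations of $g$ with fresh noise, and fresh randomness. It is thus independent of $f$ given $(H,g)$.

We claim the following for every final segment of the script containing $j$ advances, started from any belief and any history of $A$. Its fast-forwarded version outputs $x$ with $f(x)\ge v-j\varepsilon$ with probability at least $c_0^j$ times the probability of a good execution.

We use induction on the length of the segment. The empty segment is trivial. If the segment starts with a batch step, both versions execute it identically, and we condition on its outcome. If it starts with an advance, condition on $H$, apply the induction hypothesis to $g$, and use (2) with $u=v-(j-1)\varepsilon$. This proves the claim.

The whole script starts with an advance. There we keep the term $2s(x)/\sqrt\ell$ from (2). ∎

**Lemma 9 (Compression).** For every belief $\Pi$, level $v$ and point $x$, the policy $P_{\Pi,q}$ satisfies
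$$\Pr\Big(\hat X=x,\ f(x)\ge v-n^{-2}+\frac{2s(x)}{\sqrt\ell}\Big)\ge n^{-6q}\big(p_\Pi(x)-e^{-3d}\big).$$

*Proof.* We define a process that is guided by $x$ and uses no fast-forwarding. It starts with an advance by $0$ and then repeats the following $q$ times:

1. Make batch steps for as long as $x$ is heavy.
2. Advance $A$ as far as possible without the evaluations of this advance informing $x$.

Each batch step informs $x$, so there are at most $J$ of them in total. The length of each advance is a stopping time, because $A$ is deterministic and variances do not depend on observed values. Since $A$ ignores the extra observations, its run has the usual joint law with $f$. We bound three kinds of failure.

*The policy $A$ does not finish.* At the start of each of the $q$ guided advances, $x$ is not heavy. If $A$ does not finish during that advance, its remaining evaluations inform $x$, and this has conditional probability less than $1/L$. So $A$ is unfinished at the end with probability at most $L^{-q}=e^{-\ell}$.

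*The mean moves too far.* An advance does not inform $x$. By (G1), except with probability $e^{-\ell}$, it satisfies
$$m'(x)-\mu(x)\le\sqrt{2s(x)^2/\ell+\varepsilon^2}\le\sqrt{2/\ell}\,s(x)+\varepsilon,$$
where $\mu$ and $s$ refer to the start of that advance.

*The level is too far away.* The probability that $f(x)\ge v$ while $v-\mu(x)>\sqrt{2\ell}\,s(x)$ at the start of a given advance is at most $e^{-\ell}$.

An advance with neither of the last two failures is harmless, since $2\sqrt2<3$. The total failure probability is at most $(2q+3)e^{-\ell}\le e^{-3d}$.

Now run the guided process and all scripts on the same $f$. Use one common noise sequence for the evaluations of $A$ and another for the extra evaluations. Suppose no failure occurs and $x$ is the first point evaluated by $A$ with $f(x)\ge v$. Then the script that records the guided moves and the position of $x$ has a good execution. Hence the probabilities of good executions, summed over scripts, are at least $p_\Pi(x)-e^{-3d}$.

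There are at most $n\big((J+1)(n+1)\big)^q\le c_0^{q+1}n^{6q}$ scripts, and $(q+1)\varepsilon\le n^{-2}$. Lemma 8 completes the proof. ∎

### B.2 The bound for small batches

**Lemma 10 (Steering).** Suppose a $(T,B)$-policy outputs an evaluated point $\hat X$ with $\Pr(f(\hat X)\ge v)\ge\pi$. Then $\mathrm{Val}^*_{T,B}\ge v-\sqrt{2\log(1/\pi)}$.

*Proof.* Fix a seed with success probability at least $\pi$, and pad the batches so that there are exactly $N=TB$ evaluations. Append to the innovations the standardized posterior residual $\xi_{N+1}$ of $f(\hat X)$, using an independent normal if that residual is zero. By (G1), $\xi\sim\mathcal N(0,I_{N+1})$ and
$$f(\hat X)=\mu(\hat X)+\langle w,\xi\rangle,\qquad|w|^2=k(\hat X,\hat X)\le1,\tag{3}$$
where $w$ depends only on the list of evaluated points and on $\hat X$.

View the policy as a rule that chooses each batch from the innovations of earlier rounds, and $\hat X$ from $\xi_1,\dots,\xi_N$. Success is then a set $E\subset\mathbb R^{N+1}$ with $\gamma(E)\ge\pi$. Take $\Gamma$ from (G4) with $\nu=\gamma(\cdot\mid E)$.

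Define a new policy that computes its own innovations $\xi$ and applies the old rule to $\Gamma(\xi)$. Since $\Gamma$ is triangular, this is again a $(T,B)$-policy, and (3) holds for it. Since $\Gamma(\xi)\in E$, we have $\mu(\hat X)+\langle w,\Gamma(\xi)\rangle\ge v$. Thus $f(\hat X)\ge v-|\Gamma(\xi)-\xi|$. Take expectations and use $\mathrm{KL}(\nu\|\gamma)\le\log(1/\pi)$. ∎

*Proof of Theorem 5.* The claim is trivial unless $n^5\le B<2^d$. We may also assume $\mathbb EY\ge\max\mu$, since one evaluation attains the value $\max\mu$.

Put $v=\mathbb EY-1$. Then $(Y-v)_+\le1+\max|f-\mu|$, so Cauchy–Schwarz and (G3) give
$$1\le\big(\mathbb E(Y-v)_+\big)^2\le Cd\,\Pr(Y\ge v).$$
Take $q=\lceil2\ell/\log B\rceil\le9d/\log B$. Then $L\le\sqrt B$ and $n\lceil dL\rceil\le B$, so $P_{\Pi,q}$ is a $(T,B)$-policy.

Sum Lemma 9 over $x$, using $\sum_xp_\Pi(x)=\Pr(Y\ge v)$. This gives
$$\Pr\big(f(\hat X)\ge v-1\big)\ge n^{-6q}\Big(\frac1{Cd}-e^{-2d}\Big)\ge n^{-8q}.$$
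By Lemma 10, $\mathrm{Val}^*_{T,B}\ge\mathbb EY-2-4\sqrt{q\log n}$. ∎

### B.3 The bound for large batches

**Lemma 11 (Decorrelation).** Let $P$ be a randomized policy with at most $N$ evaluations, let $f\sim\mathcal N(\mu,k)$, and let $0<\delta<1$ be an accuracy. There is a multiset $U$ of size at most $25N^4/\delta^2$ with the following property.

Let $m$ be the posterior mean after evaluating $U$, and draw $m_1,m_2\sim\mathcal N(\mu,k-k_U)$ independently. Run $P$ on $f_1=f-m+m_1$ and on $f_2=f-m+m_2$, with independent seeds and noise. Then the two transcripts are within total variation distance $\delta$ of two independent transcripts under $\mathcal N(\mu,k)$.

*Proof.* Pad $P$ to exactly $N$ evaluations. For lists $S,S'$ of $N$ points, define
$$G_S=k(S,S)+\sigma^2I,\qquad \Phi_U=G_S^{-1/2}\,k_U(S,S')\,G_{S'}^{-1/2}.$$
Since $G_{S'}\succeq k_U(S',S')+\sigma^2I$, the posterior update formula gives
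$$\|\Phi_U\|_F^2\le\operatorname{tr}\big[G_S^{-1}(k_U-k_{U+S'})(S,S)\big].\tag{4}$$

Let $S,S',S_1,S_2,\dots$ be the lists evaluated in independent runs of $P$ on independent draws of $f$. Put $U_j=S_1+\dots+S_j$ and $K=\lceil25N^3/\delta^2\rceil$. For $U=U_0,\dots,U_{K-1}$, the expectations of the right side of (4) telescope. Their sum is at most $\mathbb E\operatorname{tr}[G_S^{-1}k(S,S)]\le N$. Hence some fixed $U$ of size at most $(K-1)N$ satisfies $\mathbb E_{S,S'}\|\Phi_U\|_F^2\le N/K$.

By (G2), each $f_i$ has law $\mathcal N(\mu,k)$, and $\mathrm{Cov}(f_1,f_2)=k_U$. Given the seeds, the density of adaptively collected observations $(y,y')$ is the Gaussian density for the lists $S,S'$ that they determine. The likelihood ratio of the joint law to the product law is therefore
$$\mathcal R=\det(I+E)^{-1/2}\exp\Big(-\tfrac12z^\top\big[(I+E)^{-1}-I\big]z\Big),$$
where
$$E=\begin{pmatrix}0&\Phi_U\\ \Phi_U^\top&0\end{pmatrix},\qquad z=\begin{pmatrix}G_S^{-1/2}(y-\mu(S))\\ G_{S'}^{-1/2}(y'-\mu(S'))\end{pmatrix}.$$
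We have $\det(I+E)=\det(I-\Phi_U\Phi_U^\top)\le1$. If $\|\Phi_U\|_F\le1/2$, it follows that $\mathcal R\ge\exp(-\|\Phi_U\|_F|z|^2)$. In all cases, therefore,
$$(1-\mathcal R)_+\le\|\Phi_U\|_F\,(2+|z|^2).$$
Under the product law, $|z|^2$ is the sum of $2N$ squared innovations, so it has the $\chi^2_{2N}$ distribution. By Cauchy–Schwarz, the total variation distance is
$$\mathbb E(1-\mathcal R)_+\le(2N+3)\sqrt{N/K}\le\delta.\qquad∎$$

**Lemma 12 (Amplification).** Algorithm 2 uses $O(d^2\log n)$ rounds of size $\exp(O(\sqrt{d\log n}))$. With probability at least $\Pr(Y\ge v)-n^{-4}$, it evaluates a point with $f(x)\ge v-3n^{-2}$.

*Proof.* *Resources.* There are at most $2J+q+3$ rounds. We have $\log L\le4\sqrt{d\log n}$ and $q\log n\le2\sqrt{d\log n}$. So $1/\pi$, $M$, $|U|$ and all batch sizes are at most $\exp(C_1\sqrt{d\log n})$, for an absolute constant $C_1$. Taking $c_1\le C_1^{-2}$ makes these quantities at most $e^d$.

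*Step 4 succeeds when it is triggered.* Condition on the history at the start of that iteration. Say that $P^+$ *certifies* $x$ if $\hat X=x$ and the average of its last round is at least $v-n^{-2}+2s(x)/\sqrt\ell$. By Lemma 9 and the symmetry of the noise, one copy certifies a point of $\mathcal L$ with probability
$$\pi'\ge\tfrac12n^{-6q}(\eta-e^{-2d})\ge\pi.$$
By Lemma 11, the indicators of this event for two copies have covariance at most $\eta\pi^2$. By Chebyshev's inequality, the probability that no copy certifies a point of $\mathcal L$ is at most
$$\frac1{M\pi'}+\frac{\eta\pi^2}{\pi'^2}\le2\eta.$$

In each copy, the average noise in the last round exceeds $n^{-2}$ with probability at most $e^{-\ell}$. For $x\in\mathcal L$, the centered normal variable $m_i(x)-m(x)$ has variance at most $2s(x)^2/\ell^2+\varepsilon^2/\ell$. It therefore exceeds $2s(x)/\sqrt\ell+2\varepsilon$ with probability at most $e^{-\ell}$.

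The union of these events has probability at most $M(2^d+1)e^{-\ell}\le\eta$. Outside it, any $x\in\mathcal L$ certified by copy $i$ satisfies
$$f(x)=f_i(x)-\big(m_i(x)-m(x)\big)\ge v-2n^{-2}-2\varepsilon\ge v-3n^{-2}.$$
So step 4 fails with conditional probability at most $3\eta$.

*Step 4 is triggered often enough.* For the analysis, run $A$ on the true $f$ with independent noise. On the event $Y\ge v$, let $X$ be its first point with $f(X)\ge v$. At the start of iteration $j$, the conditional probability that $X\in\mathcal L_j$ is $p_{\Pi_j}(\mathcal L_j)$.

Suppose that $Y\ge v$ and step 4 is never triggered. The point $X$ is informed at most $J$ times. Hence $X\in\mathcal L_j$ in some iteration $j\le J+1$ with $p_{\Pi_j}(\mathcal L_j)<\eta$. This has probability at most $(J+1)\eta$.

The total loss in probability is at most $(J+4)\eta\le n^{-4}$. ∎

*Proof of Theorem 6.* Let $I=[\max\mu-n,\ \max\mu+n]$. For each of the $2n^3+1$ levels in a grid of spacing $n^{-2}$ on $I$, run a separate copy of Algorithm 2. Run all copies side by side, and also evaluate a maximizer of $\mu$. This is a $(T,B)$-policy.

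Let $Y'$ be the largest value of $f$ among its evaluated points. By Lemma 12,
$$\Pr(Y'+4n^{-2}\ge u)\ge\Pr(Y\ge u)-n^{-4}\qquad\text{for all }u\in I.$$
Integrate this over $I$. To handle values outside $I$, note that $Y\le\max\mu+\max|f-\mu|$ and $Y'\ge\max\mu-\max|f-\mu|$. We obtain
$$\mathbb EY-\mathbb EY'\le4n^{-2}+2n^{-3}+2\,\mathbb E\big(\max|f-\mu|-n\big)_+\le4n^{-2}+2n^{-3}+2^{d+2}e^{-n^2/2}\le\frac1n.\qquad∎$$

## C PROOF OF THE LOWER BOUND

Let $C_0$ be a large absolute constant, and write $\beta=\log(TBd)$. In Definition 3, take
$$\lambda=\lceil C_0h^2\beta\rceil,\qquad r=\Big\lfloor\frac d{4hD\lambda}\Big\rfloor,\qquad\Delta=\sqrt{2\log W}-\sqrt{2\log(2T)}.$$
We will choose $D$ and $h$ so that
$$2T<W\le(Td)^2,\qquad r\Delta^2\ge C_0\beta.\tag{5}$$

This defines an admissible prior. There are $(W2^{(hD+1)\lambda})^r\le2^{3d/4}$ certificates. Each involves at most $d$ scalar entries, and every entry occurs in some certificate. So $|\mathcal X|\le(d+1)2^{3d/4}\le2^d$. Moreover $\Delta^2\le4\beta$, so
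$$\operatorname{Var}F(x)=r\big(1+144\Delta^2(h+1)/\lambda\big)\le2r.$$

Let $\omega=\mathbb E|\mathcal N(0,1)|=0.797\ldots$, and let $m_W\le\sqrt{2\log W}$ be the expected maximum of $W$ independent standard normals. Put
$$\bar v=m_W+12\Delta\omega(h+1).$$

### C.1 The sequential policy

**Lemma 13.** Let $R=\lceil4\bar v/\Delta\rceil$. Some sequential policy with at most $3rW\lambda R$ evaluations has value at least $V_0:=\sqrt{r/2}\,(\bar v-\Delta/8)$.

*Proof.* For each $i\le r$, visit the fewer than $2W$ nodes in post-order. At each node, the labels already assigned name a new cell. Evaluate each of its $\lambda$ probes $R$ times, and label the node with the signs of the averages.

Next, evaluate $R$ times each probe of the table named by the root labels. For each $i$, choose the leaf $u_i$ with the largest average. Finally, evaluate the certificate $x$ that opens these leaves with the assigned labels.

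Put $\tau=(1+\sigma^2/R)^{-1/2}$. The posterior mean of each probed entry is a positive multiple of its average and has law $\mathcal N(0,\tau^2)$. The chosen leaves are independent of the cells. Therefore
$$\mathbb EF(x)=r\bar v\tau\ge r\bar v\Big(1-\frac1{2R}\Big)\ge r(\bar v-\Delta/8).\qquad∎$$

### C.2 Batch policies

**Lemma 14.** Let $\zeta_1,\dots,\zeta_W$ be independent standard normals, and let $O$ be a set of at most $T$ indices. Then
$$\mathbb E\max_u\big(\zeta_u-\Delta\mathbf 1\{u\notin O\}\big)\le m_W-\Delta/2.$$

*Proof.* A given coordinate is the largest with probability $1/W$. Shift that coordinate by $\Delta$, and apply Hölder's inequality to the likelihood ratio with exponent $p=\sqrt{2\log W}/\Delta>1$. This gives
$$\Pr\Big(\zeta_u+\Delta>\max_{u'\ne u}\zeta_{u'}\Big)\le W^{-(1-1/p)}e^{(p-1)\Delta^2/2}=e^{-(\sqrt{2\log W}-\Delta)^2/2}=\frac1{2T}.$$
With probability at least $1/2$, this event occurs for no $u\in O$. The penalized maximum is then at most $\max_u\zeta_u-\Delta$. It is always at most $\max_u\zeta_u$. ∎

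**Lemma 15.** Under (5), every $(T,B)$-policy has value at most $\sqrt{r/2}\,(\bar v-\Delta/4)+1$.

*Proof.* An evaluation *touches* every cell and table on which the value of its point depends. At the end of each round, reveal to the policy the entire contents of all touched objects. This can only help it. Given the past and the current batch, the newly touched objects hold independent standard Gaussian arrays. At most $TBd=e^\beta$ objects are touched.

Say that a cell $a$ *accepts* a label $b$ if $\langle b,\theta_a\rangle\ge0.7\lambda$. An opening is *valid* if each of its $h+1$ cells accepts the label of its node.

Suppose the table $\mathbf b=(b_1,\dots,b_r)$ is first touched in round $t$. Let $O_i(\mathbf b)$ be the set of leaves that have a valid opening with index $i$ and root label $b_i$, using only cells touched before round $t$. Replace this set by the empty set if it has more than $T$ elements. These sets are determined before the table is revealed. Define
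$$\Psi_{\mathbf b}=\sum_{i=1}^r\max_u\big(\zeta_{\mathbf b}(i,u)-\Delta\mathbf 1\{u\notin O_i(\mathbf b)\}\big).$$

*Exceptional events.* We exclude five kinds of event. The probability bounds follow from (G3).

- **E1.** A touched cell has $\|\theta_a\|_1>\big(\omega+\frac1{96(h+1)}\big)\lambda$. For one cell, this has probability at most $e^{-c\lambda/h^2}$.
- **E2.** Two distinct touched cells accept a common label. This requires $\|\theta_a+\theta_{a'}\|_1\ge1.4\lambda$, while the mean of this norm is $\sqrt2\,\omega\lambda<1.13\lambda$. For one pair, the probability is at most $e^{-\lambda/60}$.
- **E3.** A cell first touched in round $t$ accepts a label that occurs in the name of an object touched in round $t$ or earlier. For one cell and one label, the probability is at most $e^{-0.24\lambda}$.
- **E4.** A touched table has $\Psi_{\mathbf b}>r(m_W-3\Delta/8)$. The function $\Psi_{\mathbf b}$ is $\sqrt r$-Lipschitz, so by Lemma 14 the probability for one table is at most $e^{-r\Delta^2/128}$.
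- **E5.** A revealed entry exceeds $\Delta\sqrt{r/2}$. For one entry, the probability is at most $e^{-r\Delta^2/4}$.

Each kind requires a union over at most $e^{4\beta}$ events. For large $C_0$, their total probability is at most $1/(4d)$. By Cauchy–Schwarz and (G3), they contribute at most $1$ to the value. Assume from now on that none occurs.

*Time increases up a valid opening.* Write $\operatorname{time}(a)$ for the round in which $a$ is first touched. Consider a valid opening whose cells are all touched. The label of each non-root node on the path occurs in the name of its parent's cell. Since E3 does not occur, times increase strictly from the leaf to the root.

*At most $T$ leaves can be opened.* Take such openings of two leaves $u<u'$, with the same index and the same root label. Since E2 does not occur, their root cells coincide, so they give the same labels to the children of the root. Repeating this argument, they agree down to the children of the lowest common ancestor of $u$ and $u'$.

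Let $y$ be the child of that ancestor on the path to $u$. Then $y$ is an input of $u'$. Its label is accepted by the cell at $y$ in the first opening, and it occurs in the name of the leaf cell of the second. Since E3 does not occur,
$$\operatorname{time}(\text{cell at }u)\le\operatorname{time}(\text{cell at }y)<\operatorname{time}(\text{cell at }u').$$
Distinct leaves thus have distinct times, and there are only $T$ rounds. So no set $O_i(\mathbf b)$ was replaced by the empty set.

*The value of an evaluated point.* Let $x$ be an evaluated certificate whose table $\mathbf b$ was first touched in round $t$. Suppose its $i$-th opening is valid. Its root cell accepts $b_i$, which occurs in the name of the table, so that cell was touched before round $t$. Its other cells were touched earlier still. Hence $u_i\in O_i(\mathbf b)$.

Consequently, if $u_i\notin O_i(\mathbf b)$, one inner product in the $i$-th opening is below $0.7\lambda\le(\omega-0.09)\lambda$. Using the bound from E1 for the other inner products, we get for every $i$
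$$\frac{12\Delta}{\lambda}\sum_z\langle b_{i,z},\theta_{a_{i,z}}\rangle\le12\Delta\omega(h+1)+\frac\Delta8-\Delta\,\mathbf 1\{u_i\notin O_i(\mathbf b)\}.$$
Summing over $i$ and using the bound from E4,
$$F(x)\le\Psi_{\mathbf b}+r\Big(12\Delta\omega(h+1)+\frac\Delta8\Big)\le r(\bar v-\Delta/4).$$
So $f(x)\le\sqrt{r/2}\,(\bar v-\Delta/4)$. Evaluated probes obey the same bound, because E5 does not occur and $\bar v\ge2\Delta$. ∎

### C.3 Choice of parameters

*Proof of Theorem 4.* Under (5), Lemmas 13 and 15 give, for every $n\ge3rW\lambda R$,
$$\mathrm{Val}^*_{n,1}\ge V_0,\qquad \mathrm{Val}^*_{T,B}\le V_0-\frac{\Delta\sqrt r}{8\sqrt2}+1\le V_0-\frac{\Delta\sqrt r}{16}.\tag{6}$$

(a) Take $D=2$, and choose $h$ so that $8T\le W<16T$. Then $4\le h\le C\log T$ and
$$\Delta\ge\frac{\log(W/2T)}{\sqrt{2\log W}}\ge\frac1{\sqrt h}.$$
For small $c$, the hypothesis $\beta\le c\sqrt d/\log^2T$ makes $d$ large and gives $r\ge d/(16h\lambda)$. It follows that
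$$r\Delta^2\ge\frac{d}{32C_0h^4\beta}\ge C_0\beta.$$
So (5) holds, and (6) yields the stated gap. Finally, $\bar v/\Delta\le14h$, so $R\le56h$. Since $rh\lambda\le d/8$,
$$3rW\lambda R\le3\cdot16T\cdot56\cdot\frac d8=336\,dT.$$

(b) Take $D=\lceil\sqrt d\,\rceil$, and let $h$ be minimal with $W\ge4T^2$. For large $d$, we have $h\le4\kappa+1$ and $W\le4T^2D\le(Td)^2$. Also
$$\Delta\ge(1-2^{-1/2})\sqrt{2\log W}\ge1,$$
so $\bar v/\Delta\le23h$ and $R\le92h$.

For fixed $\kappa$, the quantity $\beta$ is of order $d^{1/5}$ and $r$ is of order $d^{3/10}$. Hence (5) holds for large $d$. The sequential policy uses at most $3rW\lambda R\le276\,dT^2\le d^{2\kappa+2}$ evaluations. By (6),
$$\mathrm{Val}^*_{T,B}\le\Big(1-\frac{\Delta}{16\bar v}\Big)V_0\le\Big(1-\frac c\kappa\Big)\mathrm{Val}^*_{n,1}.\qquad∎$$
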